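# Limits of Finite Horizon Robustness Analysis for LTV Systems with One LTI Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the finite-horizon worst-case gain of a linear time-varying (LTV) plant in feedback with one scalar, norm-bounded, real linear time-invariant (LTI) uncertainty. Seiler, Moore, Meissen, Arcak and Packard bound this gain with D-scales, written as integral quadratic constraints (IQCs). Three limits are proved. First, there is a stable first-order plant whose worst-case gain is bounded uniformly in the horizon at every uncertainty level, while all D-scale bounds diverge at every level above one. Second, for some $\alpha>0$ it is NP-hard to tell whether a first-order plant with horizon $T$ has gain at least $2^{T^\alpha}$ at level $1$, or gain at most $1$ at level $T^\alpha$. Third, with no complexity assumption, no plant-independent family of IQCs described by a linear matrix inequality of size polynomial in $T$ is accurate within a constant factor on all fourth-order plants. The plants in the last two results have coefficients in $[-1,1]$ but need not be stable. An arbitrarily accurate IQC nevertheless exists for each strictly proper plant.

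## 1. Introduction

This paper examines how accurately the robustness of an LTV system can be assessed on a finite horizon. Such systems arise when a robot or a launch vehicle is linearized along a trajectory. The framework in [19] describes the uncertainty by an IQC [16] and bounds the worst-case gain with a Riccati differential equation (RDE). Both examples in [19] use a single scalar LTI uncertainty and D-scale multipliers.

This is the easiest case of classical robust control. For an LTI plant on the infinite horizon, D-scales give the exact worst-case gain [6]. The numerical evidence in [19] suggests that little is lost for LTV plants: the bound for a robot arm is $0.0592$, and a sampled perturbation attains $0.0577$. It is natural to ask whether the bound is always close, whether better multipliers would close any gap, and whether worst-case perturbations can be constructed efficiently. The construction of such perturbations is listed as future work in [19].

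The main contribution of this paper is a negative answer to these questions in the worst case. First, the framework itself is shown to be lossless for strictly proper plants if every valid IQC may be used (Section 2). Next, D-scales are shown to be infinitely conservative, even in the uncertainty level, for one stable first-order plant (Section 3). Then a first-order plant with one LTI uncertainty is shown to simulate any quartic polynomial (Section 4). This makes the worst-case gain NP-hard to approximate, even when an exponential error in the gain and a polynomial error in the level are allowed together. Finally, every plant-independent family of IQCs with constant-factor accuracy on fourth-order plants is shown to need a linear matrix inequality (LMI) of superpolynomial size (Section 5).

The most closely related results concern the structured singular value $\mu$. It is NP-hard to compute for real parameters [3] and for complex blocks [20], and real $\mu$ is hard to approximate [8]. Its gap to the D-scale bound is unbounded [21]. In these results the number of uncertainty blocks grows. Here there is one block, the plant order is fixed, and only the horizon grows. For sampled-data systems, LTI uncertainty is known to lead to an infinite-dimensional $\mu$ problem [7]. Later finite-horizon work treats synthesis [4], worst-case disturbances [12], and relaxations for constant matrix perturbations [5].

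The proofs borrow several known ideas. These are quadratic separation [13], the noncommutative interpretation of scalings [1], greedy Sidon sequences [15], the representation of polynomials by paths in a graph [22], and computation with a few registers [2]. Section 5 applies the lower bounds of [11, 14, 18].

**Notation:** $\|\cdot\|$ denotes the $\mathcal L_2[0,T]$ norm of a signal, the Euclidean norm of a vector, or an induced norm. $\|\cdot\|_F$ is the Frobenius norm and $\mathbf e_i$ is a coordinate vector. $\mathbf B_r$ is the set of causal, real, scalar LTI systems with $\|\Delta\|_\infty\le r$, and $r$ is called the *level*. For an integer $t$, *slot $t$* is the interval $[t,t+1)$.

## 2. Robust Performance

### 2.1 Uncertain LTV Systems

Consider a strictly proper plant $G$ on $[0,T]$ with bounded, piecewise continuous coefficients:

$$\dot x=A(t)x+B_1(t)w+B_2(t)d,\qquad v=C_1(t)x,\qquad e=C_2(t)x,\qquad x(0)=0. \tag{1}$$

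The signals $v$ and $w$ are scalar. In operator form, $v=G_{11}w+G_{12}d$ and $e=G_{21}w+G_{22}d$, where each $G_{ij}$ is Hilbert–Schmidt. Closing the loop with $w=\Delta v$ gives the map $F_u(G,\Delta)$ from $d$ to $e$.

For $\Delta\in\mathbf B_r$, causality gives

$$\|\Delta G_{11}w\|^2_{[0,t]}\le c\int_0^t\|w\|^2_{[0,\tau]}\,d\tau,$$

with $c$ depending only on $G$ and $r$. Hence $\|(\Delta G_{11})^k\|^2\le (cT)^k/k!$. The loop is therefore well-posed, and $(I-\Delta G_{11})^{-1}$ is bounded uniformly on $\mathbf B_r$. The *worst-case gain* is

$$\gamma_{wc}(G,r):=\sup_{\Delta\in\mathbf B_r}\|F_u(G,\Delta)\|.$$

The uncertainty in [19] is rational, while delays are used below. This makes no difference. The Fejér means of $\Delta$ in the variable $(s-1)/(s+1)$ are rational, have norm at most $\|\Delta\|_\infty$, and converge strongly to $\Delta$. The closed loops converge in norm because the $G_{ij}$ are compact. Thus both classes have the same worst-case gain and satisfy the same IQCs.

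### 2.2 IQC Certificates

An IQC is a quadratic form

$$q(v,w)=\int_0^T z(t)^TM(t)z(t)\,dt,\qquad z=\Psi\begin{bmatrix}v\\ w\end{bmatrix},$$

where $\Psi$ is a stable rational filter started at rest and $M$ is symmetric and piecewise continuous.

**Definition 1.** The IQC $q$ is *valid at level $r$* if $q(v,\Delta v)\ge0$ for all $v$ and all $\Delta\in\mathbf B_r$. It *certifies* $\gamma$ for $G$ if there is an $\epsilon>0$ such that, for all inputs $(w,d)$ of (1),

$$\|e\|^2-\gamma^2\|d\|^2+q(v,w)\le-\epsilon\left(\|w\|^2+\|d\|^2\right). \tag{2}$$

If a valid IQC certifies $\gamma$, then $\gamma_{wc}(G,r)<\gamma$. Inequality (2) is the test of [19]. It follows by integrating the differential LMI in [19, Theorem 6]. Conversely, when its direct term in $(w,d)$ is negative definite, (2) implies that the RDE has a solution on $[0,T]$ [19, Theorem 1 and Corollary 8]. Lower bounds on $\gamma$ derived from (2) therefore hold for every choice of storage function.

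The next theorem shows that any conservatism comes from the choice of IQC. The proof is given in the Appendix.

**Theorem 2.** *Let $G$ be given by (1) and let $\gamma>\gamma_{wc}(G,r)$. Then some IQC that is valid at level $r$ certifies $\gamma$, with a negative definite direct term in (2).*

## 3. Conservatism of D-Scales

### 3.1 Matrix-Valid IQCs

**Definition 3.** The IQC $q$ is *matrix-valid at level $r$* if $\sum_{i=1}^kq(v_i,w_i)\ge0$ whenever $k\ge1$ and $w=\Delta v$ for a causal, real, $k\times k$ LTI system with $\|\Delta\|_\infty\le r$.

**Example 4.** The D-scales of [19, Example 4] are

$$q(v,w)=\int_0^T r^2(\Psi_{11}v)^TM_{11}(\Psi_{11}v)-(\Psi_{11}w)^TM_{11}(\Psi_{11}w)\,dt,\qquad M_{11}\succeq0 .$$

Factoring $M_{11}$ writes $q$ as a sum of terms $r^2\|\psi v\|^2-\|\psi w\|^2$ with scalar filters $\psi$. A scalar filter commutes with a matrix $\Delta$, so causality shows that $q$ is matrix-valid. This holds for filters of any order. It also holds for a nonincreasing function $M_{11}(t)\succeq0$, since $q$ is then a nonnegative superposition of D-scales on shorter horizons.

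Suppose a matrix-valid IQC certifies $\gamma$. Sum (2) over $k$ copies of $G$. It follows that these copies, in feedback with any $k\times k$ LTI system of norm at most $r$, have gain at most $\gamma$.

### 3.2 Samples of an LTI Uncertainty

Let $\chi$ be the indicator function of slot $0$. Define

$$h_l=h_l(\Delta):=\int_l^{l+1}(\Delta\chi)(t)\,dt,\qquad l\ge0 .$$

If $v$ equals the constant $v_\tau$ on each slot $\tau$, then the integral of $\Delta v$ over slot $t$ is $\sum_{\tau\le t}h_{t-\tau}v_\tau$. Thus the Toeplitz matrix $(h_{t-\tau})$ is a compression of $\Delta$, and

$$\sum_l h_l^2\le\operatorname*{ess\,sup}_\theta\Big|\sum_lh_l\mathrm e^{-\mathrm il\theta}\Big|^2\le\|\Delta\|_\infty^2. \tag{3}$$

If $\Delta(s)=\sum_lc_l\mathrm e^{-sl}$ is a finite sum of delays, then $h_l=c_l$.

### 3.3 A Plant with Infinite Margin

Let $\sigma_0=0$. For $k\ge1$, let $\sigma_k$ be the least integer above $\sigma_{k-1}$ for which the differences $\sigma_i-\sigma_j$, $0\le j<i\le k$, are all distinct. Every integer in $[0,\sigma_k)$ was either chosen or rejected, so it equals $\sigma_a+\sigma_b-\sigma_c$ for some $a,b,c<k$. Hence $\sigma_k\le k^3$.

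Set $t_k:=3\sigma_k$. Call slot $t_k$ the $k$-th *read slot* and slot $t_k+1$ the $k$-th *write slot*. Let $b$ and $c$ be the indicator functions of the read and write slots, and let $a:=1-b-c$. Define the plant $G_\star$ by

$$\dot x=-a(t)x+b(t)(w+d),\qquad v=e=c(t)x. \tag{4}$$

It is uniformly exponentially stable, because $a=1$ on at least every third slot.

**Theorem 5.** *The plant $G_\star$ has the following properties for every $r>0$.*

1. *$\gamma_{wc}(G_\star,r)\le2\mathrm e^{2r^2}$ on every horizon $T$.*
2. *Let $m\ge1$ be an integer and $T\ge3m^3+2$. If an IQC that is matrix-valid at level $r$ certifies $\gamma$, then $\gamma\ge r^m$.*

**Proof.** (1) Extend $d$ by zero after time $T$. Let $x_k$ be the constant value of $x$ on the $k$-th write slot, and let $d_k$ be the integral of $d$ over the $k$-th read slot. Then $x_0=d_0$, and for $k\ge1$

$$x_k=\lambda_kx_{k-1}+\sum_{j<k}H_{kj}x_j+d_k,\qquad H_{kj}:=h_{t_k-t_j-1},\quad \lambda_k:=\mathrm e^{-(t_k-t_{k-1}-2)}. \tag{5}$$

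The lags $t_k-t_j-1$ are distinct, so (3) gives $\|H\|_F\le r$. The gaps $t_k-t_{k-1}$ are distinct multiples of $3$, so

$$\sum_k\lambda_k^2\le\frac{\mathrm e^{-2}}{1-\mathrm e^{-6}}<0.14 .$$

Write (5) as $x_k=\sum_{j<k}Y_{kj}x_j+d_k$, and let $\rho_k$ be the norm of row $k$ of $Y$. Then $\sum_k\rho_k^2\le2r^2+0.28$. By the Cauchy–Schwarz inequality, $\Sigma_k:=\sum_{j\le k}x_j^2$ satisfies

$$\Sigma_k\le(1+2\rho_k^2)\Sigma_{k-1}+2d_k^2 .$$

Therefore

$$\|e\|^2\le\sup_k\Sigma_k\le2\mathrm e^{4r^2+0.56}\sum_kd_k^2\le4\mathrm e^{4r^2}\|d\|^2 .$$

(2) Take $m+1$ copies of $G_\star$, numbered $0,\dots,m$. Let $\Delta$ have the entry $r\mathrm e^{-s(t_k-t_{k-1}-1)}$ in position $(k,k-1)$ for $1\le k\le m$, and zeros elsewhere. Its norm is $r$. Drive copy $0$ with $d=\chi$ and the other copies with $d=0$.

By induction, copy $k$ is at rest until time $t_k$ and has state $r^k$ on the $k$-th write slot. Indeed, the delay moves the first nonzero output slot of copy $k-1$ onto the $k$-th read slot. The gain is thus at least $r^m$ when $T\ge t_m+2$. The claim follows from Section 3.1. ∎

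For every $r>1$, all D-scale bounds grow at least exponentially in $T^{1/3}$, although the plant tolerates LTI uncertainty of any size. A scalar $\Delta$ must divide its norm among the delays that the successive passes require. A matrix $\Delta$ can spend its full norm on each of them, and D-scales do not distinguish the two.

## 4. Computational Complexity

### 4.1 Segments and Series Connections

**Definition 6.** A *segment* of order $n$ and length $L$ is a system $\dot x=Ax+Bw$, $v=Cx$ on $[0,L]$ with $x\in\mathbb R^n$. On each slot $t$ its coefficients $A_t,B_t,C_t$ are constant and have norm at most one, and at most one of the three is nonzero.

With $w=\Delta v$, the states $x_t:=x(t)$ at integer times satisfy

$$x_{t+1}=\mathrm e^{A_t}x_t+B_t\sum_{\tau<t}h_{t-\tau}C_\tau x_\tau . \tag{6}$$

The *transition matrix* $\Phi(\Delta)$ of the segment is the map $x_0\mapsto x_L$.

A segment is turned into a plant (1) by adding two slots. On the first, $\dot x=\mathbf e_1d$. On the last, $\dot x=0$ and $e=\mathbf e_n^Tx$. Elsewhere $d$ has no effect and $e=0$. Let $\mathcal G_n(T)$ denote the plants of order $n$ and horizon $T$ obtained in this way. For these plants,

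$$\|F_u(G,\Delta)\|=|\mathbf e_n^T\Phi(\Delta)\mathbf e_1| .$$

The $\mathcal L_2$-to-Euclidean gain of [19], from $d$ to $e(T)$, has the same value.

Segments placed in series interact through the memory of $\Delta$. The next lemma suppresses this interaction by letting the state grow between them.

**Lemma 7.** *Consider $J$ segments of order $n$ with transition matrices $\Phi_1,\dots,\Phi_J$ and total length $L$. Join them with $g$ slots of $A=I$ between neighbors, and append $g(J-1)$ slots of $A=-I$. The resulting segment satisfies*

$$\|\Phi(\Delta)-\Phi_J(\Delta)\cdots\Phi_1(\Delta)\|\le\mathrm e^{-g}L(K+4)^L\qquad\forall\Delta\in\mathbf B_K .$$

*If $h_l=0$ for all $l>g$, the segments do not interact and the error is zero.*

**Proof.** Number the $L$ slots of the original segments consecutively. Divide the state by $\mathrm e^{g(j-1)}$ during segment $j$. By (6), the scaled states satisfy

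$$\xi_{t+1}=\mathrm e^{A_t}\xi_t+B_t\sum_{\tau<t}\omega_{t\tau}C_\tau\xi_\tau,\qquad \xi_L=\Phi(\Delta)\xi_0 .$$

Here $\omega_{t\tau}=h_{t-\tau}$ if $t$ and $\tau$ lie in the same segment. Otherwise $|\omega_{t\tau}|\le\mathrm e^{-g}|h_l|$ for some $l>g$. This proves the last statement.

Let $\bar\xi$ solve the recursion with the terms between different segments deleted. Then $\bar\xi_L=\Phi_J\cdots\Phi_1\xi_0$. Take $\|\xi_0\|=1$ and define

$$\Sigma_t:=\sum_{\tau\le t}\|\bar\xi_\tau\|,\qquad \Sigma'_t:=\sum_{\tau\le t}\|\xi_\tau-\bar\xi_\tau\| .$$

Since $\|\mathrm e^{A_t}\|\le3$ and $|h_l|\le K$,

$$\Sigma_{t+1}\le(K+4)\Sigma_t,\qquad\Sigma'_{t+1}\le(K+4)\Sigma'_t+K\mathrm e^{-g}\Sigma_t .$$

Induction gives $\Sigma'_t\le t\mathrm e^{-g}(K+4)^t$. ∎

An error $\epsilon$ is thus reached with $g$ polynomial in $L$, $\log K$ and $\log(1/\epsilon)$.

### 4.2 Simulation of Polynomials

Recursion (5) sums over paths in a graph whose edge weights are distinct samples of $\Delta$. The plant cannot choose these weights. It can, however, attenuate the signal whenever they violate prescribed affine relations. The next theorem uses this to make a first-order plant evaluate a given polynomial.

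**Theorem 8.** *Let $p(\delta_1,\dots,\delta_N)$ be a sum of $P$ monomials of degree at most four, with rational coefficients in $[-1,1]$. Set $\nu:=N+4P$, and let $K$ and $1/\epsilon$ be positive integers. There are a first-order segment with rational coefficients, a rational $c>0$, and lags $l_1,\dots,l_N$ such that, with $\delta_i(\Delta):=\nu h_{l_i}(\Delta)$:*

1. *Every $\Delta\in\mathbf B_K$ satisfies $|\delta_i(\Delta)|\le\nu K$ and $|c\,\Phi(\Delta)|\le|p(\delta(\Delta))|+\epsilon$.*
2. *For every $\delta\in[-1,1]^N$ there is a $\Delta\in\mathbf B_1$ with $|c\,\Phi(\Delta)-p(\delta)|\le\epsilon$.*

*They can be computed in time polynomial in $K$, $1/\epsilon$ and the size of $p$.*

**Proof.** *Step 1: a graph for $p$.* Take nodes $0,\dots,m$ with $m:=N+3P+1$. For $1\le i\le N$, add an edge $0\to i$ labeled $\delta_i$. For each monomial, add an increasing path of four edges from $0$ to $m$ through three unused nodes. Label its edges so that their product is that monomial with its coefficient. Each label can be taken as $\beta$ or $\beta\delta_i$ with $\beta\in[-1,1]$ rational. There are $\nu$ edges in all.

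Let $X_{kj}(\delta)$ be the label of the edge $j\to k$, or zero if there is no such edge. Then $X$ is strictly lower triangular and $X^5=0$. Summing over paths gives

$$R:=(I-X(\delta)/\nu)^{-1},\qquad R_{m0}=\nu^{-4}p(\delta). \tag{7}$$

*Step 2: a segment for the graph.* Take the plant (4) with $d=0$ and $t_k:=\kappa\sigma_k$, for an integer $\kappa\ge3$ chosen below. Its restriction to $[1,t_m+1]$ is a segment of length at most $\kappa m^3$. By (5), its transition matrix is the scalar

$$\Phi_0=\left[(I-H-\Lambda)^{-1}\right]_{m0},$$

where $\Lambda$ carries the $\lambda_k$ on its subdiagonal. Thus $\|\Lambda\|\le\lambda:=\mathrm e^{2-\kappa}$.

Let $l_i:=t_i-1$, so that $\delta_i(\Delta)=\nu H_{i0}$. Fix $\Delta\in\mathbf B_K$ and put $\delta:=\delta(\Delta)$. Then $|\delta_i|\le\nu K$ by (3). Define the mismatch

$$U:=H-X(\delta)/\nu,\qquad u:=\|U\|_F .$$

Each entry $U_{kj}$ with $k>j$ has the form $H_{kj}-\beta H_{i0}$ or $H_{kj}-\beta/\nu$. It is real and $|U_{kj}|\le2K$.

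*Step 3: a penalty for the mismatch.* A segment with $C=1$ on slot $0$ and $B=\beta_l$ on slots $l\ge1$ has transition matrix $1+\sum_l\beta_lh_l$. Each factor $1\pm U_{kj}/(2K)$ is a rational constant in $[\frac12,\frac32]$ times such an expression, with all $|\beta_l|\le1$.

For every $k>j$ and each sign, take $n_0$ copies of the corresponding segment. The product of all their transition matrices is $\Pi/c_0$, where $c_0>0$ is a known rational number and

$$\Pi:=\prod_{k>j}\Big(1-\frac{U_{kj}^2}{4K^2}\Big)^{n_0},\qquad 0\le\Pi\le\mathrm e^{-bu^2},\qquad b:=\frac{n_0}{4K^2}. \tag{8}$$

*Step 4: the error.* The matrix $X(\delta)/\nu$ has at most $\nu$ nonzero entries, each of magnitude at most $K$. Hence $\|R\|\le\Gamma:=5(\nu K)^4$. With $V:=U+\Lambda$, the matrix $RV$ is strictly lower triangular, so

$$(I-H-\Lambda)^{-1}=\sum_{i=0}^m(RV)^iR .$$

Set $a:=m\Gamma$. Equation (7) gives

$$|\Phi_0-\nu^{-4}p(\delta)|\le\Gamma\sum_{i=1}^m(\Gamma\|V\|)^i\le\Gamma\left(\mathrm e^{a(u+\lambda)}-1\right).$$

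Suppose $b\ge a^2$ and $a\lambda\le1$. Then

$$\mathrm e^{a(u+\lambda)}-1\le3(\mathrm e^{au}-1)+2a\lambda .$$

Also $au\le\frac12+\frac12bu^2$, so

$$(\mathrm e^{au}-1)\mathrm e^{-bu^2}\le au\,\mathrm e^{(1-bu^2)/2}\le a/\sqrt b .$$

Combining these bounds with (8) yields

$$\left|\nu^4\Pi\,\Phi_0-\Pi\,p(\delta)\right|\le\nu^4\Gamma\left(3a/\sqrt b+2a\lambda\right).$$

Polynomially large $n_0$ and $\kappa$ meet both suppositions and make the right side at most $\epsilon/2$.

Set $c:=\nu^4c_0$. Join all the segments by Lemma 7 with error at most $\epsilon/(2c)$. The result has polynomial length and satisfies

$$|c\,\Phi(\Delta)-\Pi\,p(\delta(\Delta))|\le\epsilon\qquad\forall\Delta\in\mathbf B_K. \tag{9}$$

Statement 1 follows because $0\le\Pi\le1$. For statement 2, take

$$\Delta(s):=\frac1\nu\sum_{k>j}X_{kj}(\delta)\,\mathrm e^{-s(t_k-t_j-1)} .$$

Its norm is at most one. The lags are distinct, so $H=X(\delta)/\nu$. Thus $\delta(\Delta)=\delta$, $U=0$ and $\Pi=1$ in (9). ∎

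### 4.3 Hardness of Approximation

**Theorem 9.** *There is an absolute constant $\alpha>0$ for which the following problem is NP-hard. Given $G\in\mathcal G_1(T)$ with rational coefficients, distinguish between*

$$\gamma_{wc}(G,1)\ge2^{T^\alpha}\qquad\text{and}\qquad\gamma_{wc}(G,T^\alpha)\le1 .$$

*The same holds for the $\mathcal L_2$-to-Euclidean gain.*

**Proof.** The reduction is from positive one-in-three satisfiability, which is NP-complete [9, 17]. An instance is a nonempty list of triples from $\{1,\dots,N\}$. A solution is a point $\delta\in\{0,1\}^N$ with $\delta_i+\delta_j+\delta_k=1$ for each listed triple. Define

$$f(\delta):=\sum_i(\delta_i^2-\delta_i)^2+\sum_{\{i,j,k\}}(\delta_i+\delta_j+\delta_k-1)^2 .$$

Then $f=0$ at a solution. Conversely, suppose $f(\delta)<1/144$ for some $\delta\in\mathbb R^N$. Each $\delta_i$ is then within $1/6$ of $\{0,1\}$. After rounding, the sum over each triple is an integer within $1/12+1/2$ of $1$. The rounded point is therefore a solution.

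Let $K\ge2$ be the size of the instance. Let $P$ be the number of monomials of $f$, including the constant, and set $\nu:=N+4P$. Let $Q$ be $(\nu K)^4$ times the sum of the absolute values of the coefficients of $f$. Then $p:=1-f/Q$ has coefficients in $[-1,1]$, and $0\le p\le1$ on $[-\nu K,\nu K]^N$.

Apply Theorem 8 with $\epsilon:=1/(576Q)$. There are two conclusions.

- If the instance has a solution, then $c\,\Phi(\Delta)\ge1-\epsilon$ for some $\Delta\in\mathbf B_1$.
- If $|c\,\Phi(\Delta)|>1-3\epsilon$ for some $\Delta\in\mathbf B_K$, then $f(\delta(\Delta))<4\epsilon Q=1/144$. Rounding $\delta(\Delta)$ then gives a solution.

Next amplify the gap. Set $J:=(K+5)/\epsilon$ and $\vartheta:=((1-3\epsilon)/c)^J$. Join $J$ copies of the segment by Lemma 7 with error at most $\vartheta$, and call the resulting transition matrix $\Phi'$. Note that

$$\Big(\frac{1-\epsilon}{1-3\epsilon}\Big)^J\ge(1+2\epsilon)^J\ge2^{K+5}.$$

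If there is a solution, then $|\Phi'|\ge(2^{K+5}-1)\vartheta$ somewhere on $\mathbf B_1$. If there is none, then $|\Phi'|\le2\vartheta$ on all of $\mathbf B_K$.

Finally, compute an integer $k$ with $1/9\le2\vartheta\mathrm e^k\le1$, and append $|k|$ slots with $A=\operatorname{sign}k$. The resulting plant has $\gamma_{wc}(G,1)\ge2^K$ in the first case and $\gamma_{wc}(G,K)\le1$ in the second.

The numbers $J$ and $|\log\vartheta|$ are polynomial in $K$, so the construction takes polynomial time. In particular, $T^\alpha\le K$ for an absolute $\alpha>0$. ∎

Theorem 9 applies to every polynomial-time method, whether or not it uses IQCs. It also bears on the construction of worst-case perturbations. For the plant in the proof, any $\Delta\in\mathbf B_K$ with gain above one reveals a solution of the instance, by rounding $\delta(\Delta)$.

## 5. Size of IQC Parameterizations

### 5.1 Accurate Families

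In practice, a convex family of IQCs is attached to the uncertainty class and is then searched for each plant. Theorem 2 shows that a rich enough family would be exact. This section bounds the size of any family that is even roughly accurate.

**Definition 10.** An *IQC family of size $N_L$* on $[0,T]$ is a set $\{q_\lambda:\mathcal F(\lambda)\succeq0\}$ of IQCs that are valid at level $1$. Here $\lambda$ is a real vector, $\mathcal F(\lambda)$ is a symmetric $N_L\times N_L$ matrix, and both $q_\lambda$ and $\mathcal F(\lambda)$ are affine in $\lambda$. For $K\ge1$, the family is *$K$-accurate* if, for every $G\in\mathcal G_4(T)$ and every $\gamma>K\gamma_{wc}(G,K)$, some member certifies $\gamma$.

The definition allows a loss of $K$ in both the gain and the level. It does not limit the order of $\Psi$ or the effort spent in finding the family.

**Theorem 11.** *Let $K\ge1$ and $\beta>0$ be fixed. For all sufficiently large integers $T$, every $K$-accurate family on $[0,T]$ has size $N_L>T^\beta$.*

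### 5.2 Two Results on Sums of Squares

For $f:\{\pm1\}^m\to[0,\infty)$, let $\deg_{sos}f$ be the least $D$ such that $f$ is a sum of squares of polynomials of degree at most $D/2$ on $\{\pm1\}^m$. The *psd rank* of a nonnegative matrix $(Z_{ab})$ is the least size of positive semidefinite matrices $P_a,Q_b$ with $Z_{ab}=\operatorname{tr}(P_aQ_b)$. The proof uses two published results.

**(F1)** (Grigoriev [11], Schoenebeck [18].) For every $\eta\in(0,\frac12)$ and every $D$, there are an integer $m$ and a function $\varphi$ on $\{\pm1\}^m$ with

$$|\varphi|\le\eta,\qquad\deg_{sos}(\tfrac12-\varphi)>D .$$

The function $\varphi$ is an average of signed monomials $\pm y_iy_jy_k$ with distinct indices. It comes from a random system of parity equations with sufficiently many equations per variable. The bound on $|\varphi|$ follows from Hoeffding's inequality and a union bound.

**(F2)** (Lee, Raghavendra and Steurer [14].) Let $f\ge0$ on $\{\pm1\}^m$ have $\deg_{sos}f=D+2$. Form the matrix $(f(y_S))$, with rows indexed by $m$-element sets $S\subseteq\{1,\dots,N\}$ and columns by $y\in\{\pm1\}^N$. There is a $c_f>0$ such that its psd rank is at least $c_f(N/\log N)^{D/4}$ for all $N\ge2m$.

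### 5.3 Proof of Theorem 11

Choose $\eta>0$ with $K(27K^3+1)\eta<\frac12$. Take $\varphi$ from (F1) with $\deg_{sos}(\frac12-\varphi)\ge D+2$, where $D$ is fixed at the end of the proof.

*Step 1: Boolean parameters inside $\Delta$.* Let $\theta_i:=2\pi i/(2N+1)$ and

$$F(\theta):=\Big|\frac1{2N+1}\sum_{l=0}^{2N}\mathrm e^{\mathrm il\theta}\Big|^2 .$$

The functions $F(\theta-\theta_i)$, $|i|\le N$, are nonnegative and sum to one. Each equals one at its own node. For $y\in\{\pm1\}^N$ define the even polynomial

$$\tau_y(\theta):=\sum_{i=1}^Ny_i\big(F(\theta-\theta_i)+F(\theta+\theta_i)\big)=\sum_{|l|\le2N}\hat\tau_l\,\mathrm e^{\mathrm il\theta}.$$

Then $|\tau_y|\le1$ and $\tau_y(\theta_i)=y_i$. Hence $\Delta_y(s):=\sum_l\hat\tau_l\mathrm e^{-s(4N+l)}$ belongs to $\mathbf B_1$. It depends linearly on $y$. Next define

$$\ell_i(\Delta):=\sum_{|l|<4N}V_l\cos(l\theta_i)\,h_{4N+l}(\Delta),\qquad V_l:=\min\Big\{1,\;2-\frac{|l|}{2N}\Big\}.$$

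The $V_l$ are the coefficients of the de la Vallée Poussin kernel, which has $L_1$ norm at most $3$. By (3),

$$|\ell_i(\Delta)|\le3\|\Delta\|_\infty,\qquad\ell_i(\Delta_y)=y_i. \tag{10}$$

*Step 2: the plants.* Let $x_1,\dots,x_4$ now denote state coordinates, and let $|\zeta|\le1$. Consider the segment of length $8N$ with $C=\mathbf e_a^T$ on slot $0$ and $B=\zeta V_l\cos(l\theta_i)\mathbf e_b$ on slot $4N+l$. It adds $\zeta\ell_ix_a$ to $x_b$. For every triple $i<j<k$, use five such segments, in this order:

$$x_2\mathrel{+}=\ell_ix_1,\quad x_3\mathrel{+}=\ell_jx_2,\quad x_4\mathrel{+}=\zeta_{ijk}\ell_kx_3,\quad x_3\mathrel{-}=\ell_jx_2,\quad x_2\mathrel{-}=\ell_ix_1 .$$

Starting from $x_2=x_3=0$, they add $\zeta_{ijk}\ell_i\ell_j\ell_kx_1$ to $x_4$ and restore $x_2=x_3=0$.

Join all these segments by Lemma 7, with $g\ge8N$ and error at most $\eta$ on $\mathbf B_K$. The total length is $O(N^7)$. By adding idle slots, any large horizon $T$ is matched with $N$ proportional to $T^{1/7}$.

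For an $m$-element set $S$, let $G_S\in\mathcal G_4(T)$ be the plant in which the $\zeta_{ijk}$ are the coefficients of $\varphi(y_S)$. The form $\varphi$ is multilinear and cubic, so (10) gives

$$\gamma_{wc}(G_S,K)\le(27K^3+1)\eta<\frac1{2K}.$$

A $K$-accurate family therefore has a member $q_{\lambda_S}$ that certifies $\gamma=\frac12$ for $G_S$.

Close the loop with $\Delta_y$ and apply $d=\chi$. The segments do not interact, so $\|e\|=|\varphi(y_S)|$. The resulting signals $(v_y,w_y)$ do not depend on $S$, because $x_4$ affects neither $v$ nor the other states. As functions of $y$, the signal $v_y$ has degree at most two and $w_y$ has degree at most three.

*Step 3: a psd factorization.* By (2), the form

$$W_S(w,d):=\tfrac14\|d\|^2-\|e\|^2-q_{\lambda_S}(v,w)$$

is positive semidefinite on the inputs of $G_S$. Evaluating it at $(w_y,\chi)$ gives the identity

$$\tfrac12-\varphi(y_S)=\Big[W_S(w_y,\chi)+\big(\tfrac12-\varphi(y_S)\big)^2\Big]+q_{\lambda_S}(v_y,w_y). \tag{11}$$

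The bracket equals $\mathbf m(y)^TP_S\,\mathbf m(y)$ for some $P_S\succeq0$, where $\mathbf m(y)$ lists the monomials of degree at most three. Its psd rank is thus at most $(N+1)^3$.

The last term is handled by the standard factorization argument [10]. For each $y$, the map $\lambda\mapsto q_\lambda(v_y,w_y)$ is affine. It is nonnegative on $\{\mathcal F(\lambda)\succeq0\}$ because the IQCs are valid. Restrict $\lambda$ to the affine hull of this set, and compress $\mathcal F$ to its range at a relative interior point. The LMI is then strictly feasible. Semidefinite duality gives $Q_y\succeq0$ and $c_y\ge0$ such that

$$q_\lambda(v_y,w_y)=\operatorname{tr}(\mathcal F(\lambda)Q_y)+c_y$$

for all feasible $\lambda$. The last term of (11) therefore has psd rank at most $N_L+1$.

Psd rank is subadditive, so (F2) with $f=\frac12-\varphi$ yields

$$N_L+1+(N+1)^3\ge c_f(N/\log N)^{D/4}.$$

Any choice $D>12+28\beta$ gives $N_L>T^\beta$ for all large $T$. ∎

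## 6. Conclusions

This paper considered finite-horizon analysis with one real scalar LTI uncertainty. An accurate IQC exists for every strictly proper plant. However, D-scales can be infinitely conservative for a stable first-order plant, and approximating the worst-case gain is NP-hard at order one. No plant-independent LMI family of polynomial size is accurate within a constant factor at order four.

These are worst-case statements, and they are consistent with the small gap observed in [19]. The plants in Theorems 9 and 11 have long intervals of exponential growth. The complexity for uniformly stable plants is not settled here.

## References

[1] J. A. Ball, G. Groenewald, and T. Malakorn. Bounded real lemma for structured noncommutative multidimensional linear systems and robust control. *Multidimens. Syst. Signal Process.*, 17, 2006.

[2] M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 21, 1992.

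[3] R. D. Braatz, P. M. Young, J. C. Doyle, and M. Morari. Computational complexity of $\mu$ calculation. *IEEE Trans. Automat. Control*, 39, 1994.

[4] J. Buch and P. Seiler. Finite horizon robust synthesis using integral quadratic constraints. arXiv:2006.01985, 2020.

[5] A. Couthures, G. Bianchin, and J. M. Hendrickx. Worst-case finite-horizon analysis of perturbed LQR via performance estimation problem. arXiv:2610.29910, 2026.

[6] J. C. Doyle. Analysis of feedback systems with structured uncertainties. *IEE Proc. D*, 129, 1982.

[7] G. E. Dullerud. *Control of Uncertain Sampled-Data Systems*. Birkhäuser, 1996.

[8] M. Fu. The real structured singular value is hardly approximable. *IEEE Trans. Automat. Control*, 42, 1997.

[9] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[10] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38, 2013.

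[11] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, 259, 2001.

[12] A. Iannelli, P. Seiler, and A. Marcos. Worst-case disturbances for time-varying systems with application to flexible aircraft. *J. Guid. Control Dyn.*, 42, 2019.

[13] T. Iwasaki and S. Hara. Well-posedness of feedback systems: insights into exact robustness analysis and approximate computations. *IEEE Trans. Automat. Control*, 43, 1998.

[14] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proc. STOC*, 2015.

[15] A. M. Mian and S. Chowla. On the $B_2$ sequences of Sidon. *Proc. Nat. Acad. Sci. India A*, 14, 1944.

[16] A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control*, 42, 1997.

[17] T. J. Schaefer. The complexity of satisfiability problems. In *Proc. STOC*, 1978.

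[18] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In *Proc. FOCS*, 2008.

[19] P. Seiler, R. M. Moore, C. Meissen, M. Arcak, and A. Packard. Finite horizon robustness analysis of LTV systems using integral quadratic constraints. arXiv:1711.07248, 2017.

[20] O. Toker and H. Özbay. On the complexity of purely complex $\mu$ computation and related problems in multidimensional systems. *IEEE Trans. Automat. Control*, 43, 1998.

[21] S. Treil. The gap between complex structured singular value $\mu$ and its upper bound is infinite. Preprint, 2000.

[22] L. G. Valiant. Completeness classes in algebra. In *Proc. STOC*, 1979.

## Appendix: Proof of Theorem 2

For arbitrary signals $(v,w,d)$, define

$$u:=v-G_{11}w-G_{12}d,\qquad e:=G_{21}w+G_{22}d .$$

Suppose $w=\Delta v$ with $\Delta\in\mathbf B_r$. Then $w=(I-\Delta G_{11})^{-1}\Delta(G_{12}d+u)$. By Section 2.1, there is a constant $c$, independent of $\Delta$, such that

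$$\|e\|\le\gamma_{wc}(G,r)\|d\|+c\|u\|,\qquad\|v\|+\|w\|\le c\,(\|d\|+\|u\|).$$

Since $\gamma>\gamma_{wc}(G,r)$, a small $\epsilon>0$ and a large $\lambda$ make the form

$$E(v,w,d):=\gamma^2\|d\|^2-\|e\|^2+\lambda\|u\|^2-2\epsilon\left(\|v\|^2+\|w\|^2+\|d\|^2\right)$$

nonnegative whenever $w=\Delta v$. In particular, $E(0,0,d)\ge0$. Therefore

$$q_0(v,w):=\min_d\left\{E(v,w,d)+\epsilon\|d\|^2\right\}$$

is a bounded quadratic form, given by a Schur complement. It satisfies $q_0(v,\Delta v)\ge0$. On trajectories of (1), $u=0$, and so

$$\|e\|^2-\gamma^2\|d\|^2+q_0(v,w)\le-2\epsilon\left(\|v\|^2+\|w\|^2\right)-\epsilon\|d\|^2 .$$

Write $y:=(v,w)$. Any IQC with $q_0\le q\le q_0+\epsilon\|y\|^2$ is thus valid and certifies $\gamma$.

It remains to find such a $q$ of the form in Section 2.2. The $G_{ij}$ are Hilbert–Schmidt, so the operator of $q_0$ is $\operatorname{diag}(\lambda-2\epsilon,-2\epsilon)$ plus a self-adjoint Hilbert–Schmidt operator. The latter contributes a term

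$$\int_0^T\!\!\int_0^ty(t)^Tk(t,\tau)y(\tau)\,d\tau\,dt$$

with $k$ square integrable. By the Stone–Weierstrass theorem, kernels $\sum_{j=1}^Jk_j(t)\mathrm e^{-j(t-\tau)}$ with continuous $k_j$ are dense among such $k$. Choose one that changes the form by at most $\frac\epsilon2\|y\|^2$, and then add $\frac\epsilon2\|y\|^2$.

The resulting $q$ lies between the required bounds. It is an IQC with a continuous $M$ and the filter

$$\Psi=\begin{bmatrix}I&\frac1{s+1}I&\cdots&\frac1{s+J}I\end{bmatrix}^T .$$

The direct term of (2) in $(w,d)$ is $\operatorname{diag}(-\frac32\epsilon,-\gamma^2I)$, which is negative definite. ∎
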